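# Norm growth in the balanced dividing stage of SuperDC: a short proof with sharp constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SuperDC eigensolver of Ou and Xia divides a symmetric hierarchically semiseparable (HSS) matrix by balanced low-rank updates. The main result proved in their paper is that the HSS generators then grow at most linearly in the matrix size $n$. We give a short proof of a stronger result, without generator update formulas. Assume exact arithmetic, orthonormal basis generators, and coupling generators of norm at most $\beta$. After the dividing step at a node of level $l$, the coupling generators below that node have norm at most $(3/2)^{l+1}\beta$, and the leaf blocks have changed by at most $2((3/2)^{l+1}-1)\beta$. Both bounds are attained. For trees of depth at most $\log_2 n$, the growth factor is therefore $O(n^{0.585})$. The constant $2^l$ stated in the arXiv version of their paper follows at every level where it is valid. An indexing slip makes it too small at a few top levels, which we identify.

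**Key words.** divide-and-conquer eigensolver, HSS matrix, balancing, norm growth

## 1. Introduction

We study the size of the intermediate matrices in divide-and-conquer eigensolvers for real symmetric $n\times n$ matrices in HSS form [1, 8]. Such solvers recursively write a matrix as a block diagonal matrix plus a low-rank update. Each splitting modifies the diagonal blocks, so the subproblems may have much larger norms than the input.

The tridiagonal method is due to Cuppen [2], and a stable version to Gu and Eisenstat [3]. Vogel, Xia, Cauley, and Balakrishnan [7] extended it to HSS matrices. Ou and Xia [5] found that the splitting in [7] can cause overflow, and they replaced it by a balanced splitting in their solver SuperDC.

No statement in [5] is labeled a theorem. The main result proved there is Proposition 3.2, which reads as follows. Suppose the $U$ generators have orthonormal columns, the $B$ generators have norm at most $\beta\gg1$, and the leaves are at level $l_{\max}\le\log_2 n$. Then, just after the balanced step at a node of level $l$, the updated generators below that node satisfy

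$$
\|\tilde B_k\|\le 2^l\beta\le \tfrac n4\beta \qquad (l\le l_{\max}-2), \tag{1.1}
$$

$$
\|\tilde D_k\|\le\|D_k\|+2^l\beta\le\|D_k\|+\tfrac n2\beta \qquad (k\text{ a leaf},\ l\le l_{\max}-1). \tag{1.2}
$$

The argument in [5] is the only earlier proof we know. It uses the generator update formulas of [7] to expand $\tilde B_k$ as a sum over ancestors, with two chains of $R$ generators in each term. It estimates the first few levels, separating left and right children, and leaves the general level and the $D$ generators to analogy. The values it obtains at levels $l=0,1,2$ are $2\beta,4\beta,8\beta$, so it supports the constant $2^{l+1}$ in (1.1), not $2^l$.

Under the same orthonormality and norm assumptions, our contributions are the following.

1. We replace the expansion by one observation. A dividing step subtracts a matrix $F$ with $0\preceq F\preceq hI$, and the off-diagonal blocks of such a matrix have norm at most $h/2$. This handles both kinds of generators and all variants of the splitting at once.
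2. For the balanced splitting, the growth factor per level drops from $2$ to $3/2$ (Theorem 3.3), and the resulting constants are optimal (Example 1).
3. We obtain the bounds (1.1) for $l\ge2$, and (1.2) for $l=0$ and $l\ge4$. At the remaining levels they are false as printed, and Theorem 3.3 is the best possible replacement. The bounds with $n\beta/4$ and $n\beta/2$ hold at all the stated levels once $n\ge17$. The conclusion of [5] that balancing controls the growth is thus confirmed.

The balancing strategy and the level-by-level approach belong to [5]. The bound $h/2$ is a well-known fact about positive semidefinite block matrices; see [6] and [4, Theorem 2.7] for stronger forms. We include its two-line proof.

All results are in exact arithmetic and concern the dividing stage. We do not address the rounding errors of SuperDC or its flop count, which [5] takes over from [7] under an empirical bound on the number of root-finding iterations. Our quotations refer to the 2021 arXiv version of [5]; we have not compared them with its later revision.

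Section 2 recalls the dividing stage, and Section 3 proves the bounds. Section 4 gives examples that show sharpness, and Section 5 concludes. We use the following notation.

- $\|\cdot\|$ is the 2-norm, and $M\preceq N$ means that $N-M$ is positive semidefinite.
- $\mathcal T$ is a full binary tree with root at level $0$ and depth $l_{\max}$.
- A tilde marks the current value of a generator that may have been updated.

## 2. Review of the dividing stage

Each node of $\mathcal T$ owns a set of indices, and the sets of two siblings partition the set of their parent. A symmetric HSS matrix $A=D_{\operatorname{root}(\mathcal T)}$ is defined by

$$
D_p=\begin{pmatrix}D_i&U_iB_iU_j^T\\ U_jB_i^TU_i^T&D_j\end{pmatrix},\qquad
U_p=\begin{pmatrix}U_iR_i\\U_jR_j\end{pmatrix}, \tag{2.1}
$$

where $i$ and $j$ are the left and right children of $p$, and the root has no $U$ generator. We set $B_j=B_i^T$ and call $U_iB_iU_j^T$ a *sibling block*. The generators *below* $p$ are the $B_k$ for proper descendants $k$ of $p$ and the $D_k$ for leaf descendants $k$. As in [5], we assume throughout that

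$$
U_k^TU_k=I\quad\text{and}\quad\|B_k\|\le\beta\quad\text{for every nonroot node }k\text{ of the input.} \tag{2.2}
$$

Dividing runs from the root downward. At a node $p$, let $D_p$ be the current block and let $B$ be the current value of $B_i$. A factorization $B=XY^T$ gives

$$
D_p=\operatorname{diag}\big(D_i-U_iXX^TU_i^T,\ D_j-U_jYY^TU_j^T\big)+ZZ^T,\qquad Z=\begin{pmatrix}U_iX\\U_jY\end{pmatrix}.
$$

The process continues on the two modified diagonal blocks. In other words, the step at $p$ overwrites the generators below $p$ with those of $D_p-F$, where

$$
F=\operatorname{diag}\big(U_iXX^TU_i^T,\ U_jYY^TU_j^T\big). \tag{2.3}
$$

The $U$ generators do not change, as noted in [7]. Indeed, by (2.1), the rows of $U_iX$ or $U_jY$ that belong to a descendant $k$ have the form $U_kW_k$. Hence every sibling block of $F$ is zero or has the form $U_kW_kW_{k'}^TU_{k'}^T$. Since the bases are orthonormal, a change in a $B$ generator has the same norm as the change in its sibling block.

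The original splitting, in the form reviewed in [5], takes $(X,Y)=(B,I)$. With $\sigma=\|B\|$, SuperDC takes

$$
(X,Y)=(\sigma^{-1/2}B,\ \sigma^{1/2}I)\qquad\text{or}\qquad (X,Y)=(\sigma^{1/2}I,\ \sigma^{-1/2}B^T). \tag{2.4}
$$

It uses the first choice unless $B$ has more columns than rows. If $B=0$, we take $X$ and $Y$ to be zero. We call a step *balanced* if $\|X\|^2=\|Y\|^2=\|B\|$. This is the only property of (2.4) that the upper bounds need.

## 3. Norm growth in the dividing stage

We first measure the effect of a single step.

**Lemma 3.1.** *If $\|X\|^2\le h$ and $\|Y\|^2\le h$, then the step at $p$ changes each $D$ generator below $p$ by at most $h$ in norm, and each $B$ generator below $p$ by at most $h/2$.*

*Proof.* By (2.3), $0\preceq F\preceq hI$, so $\|F\|\le h$ and $\|F-\frac h2I\|\le\frac h2$. A leaf block changes by a submatrix of $F$. A sibling block changes by a submatrix of $F$ that misses the diagonal, which is therefore also a submatrix of $F-\frac h2I$. The norm of a submatrix is at most that of the whole matrix. ∎

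Now fix a nonleaf node $i$ at level $l$, and let $p_0,\dots,p_l=i$ be the path to it from the root. We consider the generators below $i$ just after the step at $i$. Only the steps at $p_0,\dots,p_l$ have affected them, since all other steps so far act on disjoint index sets.

The original splitting is treated first, for comparison. The next statement is [5, Proposition 3.1] with explicit constants and with its exponent $2^l$ corrected (see Example 3). It is not needed for the main theorem.

**Proposition 3.2.** *Assume (2.2) with $\beta\ge2$, and let every step use $(X,Y)=(B,I)$. Just after the step at a node of level $l$, the generators below it satisfy*

$$
\|\tilde B_k\|\le\beta^{2^{l+1}},\qquad \|\tilde D_k-D_k\|\le2\beta^{2^{l+1}}.
$$

*Proof.* Let $b_t=\beta^{2^t}\ge 2$. Suppose the $B$ generators below $p_t$ have norm at most $b_t$ before the step at $p_t$, as they do for $t=0$. By Lemma 3.1 with $h=b_t^2$, their norms afterward are at most $b_t+b_t^2/2\le b_{t+1}$, and each leaf block changes by at most $b_{t+1}$. Induction and $b_1+\dots+b_{l+1}\le2b_{l+1}$ finish the proof. ∎

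With balancing, $h$ is linear in the current bound instead of quadratic. This gives the main result.

**Theorem 3.3.** *Assume (2.2), and let every step be balanced. Just after the step at a node of level $l$, the generators below it satisfy*

$$
\|\tilde B_k\|\le\left(\tfrac32\right)^{l+1}\beta,\qquad
\|\tilde D_k-D_k\|\le2\left(\left(\tfrac32\right)^{l+1}-1\right)\beta. \tag{3.1}
$$

*Proof.* Let $b_t=(3/2)^t\beta$. Suppose the $B$ generators below $p_t$ have norm at most $b_t$ before the step at $p_t$, as they do for $t=0$. By Lemma 3.1 with $h=b_t$, their norms afterward are at most $b_t+b_t/2=b_{t+1}$, and each leaf block changes by at most $b_t$. Induction and $b_0+\dots+b_l=2(b_{l+1}-\beta)$ finish the proof. ∎

The theorem needs no condition on the size of $\beta$ or the shape of the tree. Both of its constants are below $2^{l+1}$ at every level. Table 1 and the following corollary compare them with (1.1) and (1.2).

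*Table 1. The constants in (3.1) and the constant stated in [5].*

| $l$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $(3/2)^{l+1}$ | 1.5 | 2.25 | 3.375 | 5.0625 | 7.59375 |
| $2((3/2)^{l+1}-1)$ | 1 | 2.5 | 4.75 | 8.125 | 13.1875 |
| $2^l$ | 1 | 2 | 4 | 8 | 16 |

**Corollary 3.4.** *In the setting of Theorem 3.3, suppose $l_{\max}\le\log_2n$. Let $l\le l_{\max}-2$ in the statements on $\tilde B_k$, and $l\le l_{\max}-1$ in those on $\tilde D_k$.*

- *(a) The bound (1.1) holds for $l\ge2$, and (1.2) holds for $l=0$ and $l\ge4$.*
- *(b) If $n\ge17$, then $\|\tilde B_k\|\le\frac n4\beta$ and $\|\tilde D_k\|\le\|D_k\|+\frac n2\beta$ at all these levels.*
- *(c) With $\alpha=\log_2(3/2)<0.585$, for every $n$ and at all these levels,*

$$
\|\tilde B_k\|\le\tfrac23n^\alpha\beta,\qquad \|\tilde D_k\|\le\|D_k\|+2(n^\alpha-1)\beta.
$$

*Proof.* We have $(3/2)^{l+1}\le2^l$ for $l\ge2$, and $2(3/2)^{l+1}\le2^l$ for $l\ge4$. Together with the case $l=0$ of (3.1) and $2^{l_{\max}}\le n$, this gives (a). At the levels not covered by (a), the two constants are at most $9/4$ and $65/8$, respectively. These are below $17/4$ and $17/2$, which gives (b). Part (c) follows from $(3/2)^{l_{\max}}\le n^\alpha$. ∎

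## 4. Examples

The examples below show that the constants in Theorem 3.3 are exact, and that the departures from the printed statements of [5] are necessary. They play no role in the proofs above. A vector supported on the index set of a node is identified with its restriction to that set.

**Example 1 (equality in Theorem 3.3).** Take a perfect binary tree of depth $L$ with $L$ indices in each leaf, so that $n=L2^L$. Let $p_0,\dots,p_L$ be the path that starts at the root and always passes to the right child, and let $s_m$ be the left sibling of $p_m$. Let $\mathbf x_1,\dots,\mathbf x_L$ be the coordinate vectors of the leaf $p_L$, and let $\mathbf y_m$ be the first coordinate vector of $s_m$. Put $\mathbf w_m=(\mathbf x_m+\mathbf y_m)/\sqrt2$ and

$$
A=-\beta\sum_{m=1}^L(\mathbf x_m\mathbf y_m^T+\mathbf y_m\mathbf x_m^T),\qquad
U_{p_t}=(\mathbf x_1,\dots,\mathbf x_t,\mathbf w_{t+1},\dots,\mathbf w_L)\quad(1\le t\le L).
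$$

At each node off the path, let $U_k$ consist of the first $L$ columns of the identity.

These bases are orthonormal and nested. Restricting $U_{p_t}$ to $p_{t+1}$ only turns $\mathbf w_{t+1}$ into $\mathbf x_{t+1}/\sqrt2$. Restricting it to $s_{t+1}$ leaves the single nonzero column $\mathbf y_{t+1}/\sqrt2$. Off the path, a basis restricts to the basis of the left child and to zero on the right child.

The leaf blocks of $A$ vanish. Its only nonzero sibling blocks are $-\beta\mathbf y_m\mathbf x_m^T$, at $(s_m,p_m)$. Since $\mathbf y_m$ is a column of $U_{s_m}$ and $\mathbf x_m$ is a column of $U_{p_m}$, we have an HSS form that satisfies (2.2). All $B$ generators are $L\times L$, so SuperDC uses the first choice in (2.4).

Let $b_t=(3/2)^t\beta$. We claim that, before the step at $p_t$, the block at $(s_m,p_m)$ equals $-b_t\mathbf y_m\mathbf x_m^T$ for all $m>t$. This holds for $t=0$. If it holds for $t$, then $\sigma=b_t$, and the step subtracts from the diagonal block of $p_{t+1}$ the matrix

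$$
b_tU_{p_{t+1}}U_{p_{t+1}}^T=b_t\sum_{m\le t+1}\mathbf x_m\mathbf x_m^T+b_t\sum_{m>t+1}\mathbf w_m\mathbf w_m^T. \tag{4.1}
$$

For $m>t+1$, the $(s_m,p_m)$ block of (4.1) is $\frac12b_t\mathbf y_m\mathbf x_m^T$. This proves the claim for $t+1$. Also, (4.1) lowers the diagonal entry that corresponds to $\mathbf x_1$ by $b_t$. Hence, just after the step at $p_l$,

$$
\|\tilde B_{s_L}\|=b_{l+1}\quad(l\le L-2),\qquad
\mathbf x_1^T\tilde D_{p_L}\mathbf x_1=-(b_0+\dots+b_l)\quad(l\le L-1).
$$

Both inequalities in (3.1) are thus equalities. By Table 1, the first inequality in (1.1) fails for $l=0,1$, and the first inequality in (1.2) fails for $l=1,2,3$. These are exactly the levels omitted from Corollary 3.4(a). Since $(3/2)^L=(n/L)^\alpha\ge(n/\log_2n)^\alpha$, the exponent in Corollary 3.4(c) cannot be lowered either.

**Example 2 (small $n$).** Corollary 3.4(b) needs some lower bound on $n$. Take $n=4$ and four leaves, each with $D_k=0$ and $U_k=1$. Let $U_k=(2,1)^T/\sqrt5$ at level $1$, and let every $B_k=-\beta$. The balanced step at the root subtracts

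$$
\frac\beta5\begin{pmatrix}4&2\\2&1\end{pmatrix}
$$

from each diagonal block. The lower $B$ generators then have norm $7\beta/5>n\beta/4$. After the next step, the first leaf block is $-4\beta/5-7\beta/5$, which has norm $11\beta/5>n\beta/2$.

**Example 3 (the original splitting).** Take a perfect tree with leaves of size one and $D_k=0$ at the leaves. Let every $U_k$ be the normalized all-ones vector, so that $R_k=1/\sqrt2$, and let every $B_k=-\beta$. All updates keep the $B$ generators negative.

Follow the path of left children, and let $c_t$ be the modulus of the generator $B$ used at level $t$. The step there subtracts $c_t^2/2$ from the next $B$ generator on the path. Thus $c_{t+1}\ge c_t^2/2$, and $c_0=\beta$ gives $c_t\ge2(\beta/2)^{2^t}$. Just after the step at level $l\le l_{\max}-2$, some generator has norm $c_{l+1}\ge2(\beta/2)^{2^{l+1}}$. So the exponent $2^{l+1}$ in Proposition 3.2 cannot be replaced by $2^l$.

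## 5. Conclusions

For symmetric HSS matrices with orthonormal bases, the norm growth in the dividing stage follows from a single estimate: subtracting a positive semidefinite matrix changes an off-diagonal block by at most half the norm of that matrix. With the balancing of Ou and Xia, the bound on the coupling generators therefore increases by a factor $3/2$ per level, and this factor is attained. On trees of depth at most $\log_2n$, their linear growth bound improves to $O(n^{\log_2(3/2)})$. Our extremal example has HSS rank of order $\log n$, and we have not determined the optimal growth for a fixed rank.
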